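\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\Z}{\mathcal Z}
\newcommand{\M}{\mathcal M}
\newcommand{\Sy}{\mathbb S}
\newcommand{\B}{\mathbb B}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Sharp Sampling Threshold of First-Order Methods for Sparse
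Regression with Gaussian Quadratic Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many Gaussian quadratic measurements a first-order method needs
to recover a signal in $\R^d$ whose entries are drawn independently from a known
sub-Gaussian law, such as a sparse one. Suppose that the number of measurements
satisfies $n/d\to\alpha$ and that the noise vanishes. There is an explicit
threshold $\alpha_\star\le1$. Above it, $O(\ln d)$ matrix--vector products with
the design give any fixed accuracy. If $\alpha$ also exceeds the fraction of
nonzero entries, proximal gradient steps with SCAD or MCP then converge linearly
to the signal from noiseless data. Below the threshold, every method using at most
$cd$ such products fails with probability $1-e^{-cd}$, whatever else it computes.
No complexity conjecture is used. We also find the best accuracy of these methods
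at each noise level, for all but countably many $\alpha$. Finally, any fixed unit
vector can be recovered in polynomial time from $(1+\epsilon)d$ noiseless
measurements, and the constant one is optimal.
\end{abstract}

\noindent{\it Keywords:} Nonconvex statistics, Phase transition, Oracle
complexity, Support recovery, Message passing.

\section{Introduction}

Regression with quadratic measurements is the problem of estimating
$\beta^\star\in\R^d$, up to sign, from
\begin{equation}\label{model}
y_i=\beta^{\star\top}Z_i\beta^\star+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the $Z_i$ are known symmetric matrices and the $\varepsilon_i$ are noise.
It includes phase retrieval \citep{CLS}, its generalization to matrices of higher
rank \citep{WX}, and the reconstruction of point sets from unassigned distances
\citep{HD}. Gaussian matrices are the standard benchmark for full-rank designs.
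For them, gradient methods are known to succeed when $n\ge Cd$ with a
sufficiently large constant $C$ \citep{HGD}. Newton-type methods are studied by
\citet{FSYZ}.

When $\beta^\star$ has only $s$ nonzero entries, one hopes to take $n<d$.
\citet{CNL} adapted the thresholded gradient method of \citet{CLM} to full-rank
Gaussian designs and proved recovery from $O(s^2\ln d)$ measurements.
\citet{Cosse} studied how the sample size depends on the largest entry of the
signal. Recently, \citet{FYZW} considered the estimator
\begin{equation}\label{prob}
\min_{\beta\in\R^d}\ L(\beta)+P_\lambda(\beta),\qquad
L(\beta)=\frac1{4n}\sum_{i=1}^n(\beta^\top Z_i\beta-y_i)^2,
\end{equation}
with a weakly convex--concave penalty $P_\lambda$, such as SCAD \citep{FL} or MCP
\citep{Zhang}. They proved that some local minimizer recovers the support when
$s=O(n^{1/4})$, and proposed two proximal gradient algorithms. Their simulations
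concern a different regime. The signal has several percent of nonzero entries,
and penalties are compared by the ratio $n/d\le1$ at which recovery starts to
succeed. None of the guarantees above identifies such a ratio. Nor do they say how
far it could be lowered by a better penalty or a better algorithm.

In this paper we find the best possible ratio, in the limit where $n$ and $s$ are
proportional to $d$. Let $\Theta$ be a normalized entry of the signal, and let
$1-m(\gamma)$ be the minimum mean squared error for estimating $\Theta$ in
Gaussian noise at signal-to-noise ratio $\gamma$. For noiseless Gaussian
measurements the threshold is
\begin{equation}\label{astar}
\alpha_\star=\sup_{\gamma>0}\frac{\gamma\,\{1-m(\gamma)^2\}}{2\,m(\gamma)} .
\end{equation}
As $n/d$ decreases through $\alpha_\star$, the number of matrix--vector products
needed for accurate recovery jumps from $O(\ln d)$ to $\Omega(d)$. For centered
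entries, $\alpha_\star d$ lies between $d/2$ and $d/2+s\ln(ed/s)$.

The closest earlier theory is that of approximate message passing. It gives the
phase transitions of linear compressed sensing \citep{DMM,BM,DJM} and of rank-one
phase retrieval, where it needs about $1.13d$ real measurements for a Gaussian
signal \citep{BKMMZ}. Lattice reduction needs only $d+1$ rank-one measurements,
but requires exponentially small noise \citep{SZB}. The full-rank model is not a
generalized linear model in $\beta^\star$, so these results do not cover it. It
has been analyzed by nonrigorous methods of statistical physics, for least squares
\citep{Fyo}, Bayesian estimation \citep{Ber} and gradient dynamics \citep{KU}. On
the side of lower bounds, \citet{CMW} and \citet{MW} proved that message passing
is optimal among first-order methods in generalized linear and spiked models.
Their theorems concern Lipschitz updates and a number of iterations that stays
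fixed as $d\to\infty$. \citet{SER} allowed arbitrary adaptive products and
obtained logarithmic lower bounds for principal components. A bound of either kind
leaves open that a slower method, run for $d^{0.1}$ iterations say, could pass the
threshold.

We make three contributions. First, we prove a lower bound at the exact threshold
for arbitrary adaptive methods with a linear number of products. The proof
compares the entire interaction with a single observation of the signal in
Gaussian noise. Second, we construct a matching algorithm. Under a minimum signal
condition and weak noise, it leads the proximal gradient method to a local
minimizer of \eqref{prob} with the correct support, once $n/d$ exceeds both
$\alpha_\star$ and $s/d$. Third, we show that for signals without structure there
is no gap between what is statistically possible and what is efficiently
computable. To our knowledge, these are the first proofs of sharp recovery
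thresholds for efficient algorithms in this model.

Section 2 states the assumptions and the theorems. Section 3 gives the two
algorithms and their convergence properties, and Section 4 discusses the scope of
the results. All proofs are in Appendices A--C.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for
the Frobenius norm. The orthogonal projection onto a subspace $V$ is $P_V$, and
$P_V^\perp=I-P_V$. Let $u\odot v=(uv^\top+vu^\top)/2$,
$\A(X)=(\operatorname{tr}Z_iX)_{i\le n}$ and $\A^*(r)=\sum_ir_iZ_i$. Accuracy is
measured by
\[
\dist(\beta,\beta^\star)=\min_\pm\|\beta\pm\beta^\star\|
\quad\text{and by the overlap}\quad
\ov(\beta)=\ip{\beta}{\beta^\star}^2/\|\beta\|^2,
\]
with $\ov(0)=0$. The support of $\beta^\star$ is $S$. Scalar functions act on
vectors coordinatewise. The letters $c$ and $C$ denote positive constants that do
not depend on $d$, and all limits are taken as $d\to\infty$.

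\section{Statistical Results}

We make the following assumptions on the design, the signal and the penalty.

\begin{assumption}\label{a1}
The ratio $n/d$ tends to $\alpha\in(0,\infty)$. The design is
$Z_i=(G_i+G_i^\top)/2$, where all entries of $G_1,\dots,G_n$ are independent
$N(0,1)$. The errors are independent $N(0,\sigma_d^2)$, and
$\sigma_d\to\sigma\in[0,\infty)$. The design, errors and signal are independent.
\end{assumption}

\begin{assumption}\label{a2}
The signal is $\beta^\star=\theta/\sqrt d$, where $\theta_1,\dots,\theta_d$ are
independent copies of a nonconstant sub-Gaussian variable $\Theta$ with
$\E\Theta^2=1$. Its law $\pi$ does not depend on $d$. We write
$\rho=\PP(\Theta\ne0)$.
\end{assumption}

Thus $\|\beta^\star\|\to1$, $s/d\to\rho$, and $\sigma$ is the ratio of noise to
signal in one measurement. The laws $\pi$ and $N(0,\sigma^2)$ are known to the
statistician.

\begin{assumption}\label{a3}
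The penalty is $P_\lambda(\beta)=\sum_jp_\lambda(|\beta_j|)$. The function
$p_\lambda$ is continuous, concave and nondecreasing on $[0,\infty)$ and
differentiable on $(0,\infty)$, with $p_\lambda(0)=0$ and
$p_\lambda'(0+)=\lambda$. There are constants $a_0,\mu>0$, independent of
$\lambda$, such that $p'_\lambda(t)=0$ for $t\ge a_0\lambda$ and
$p_\lambda(t)+\mu t^2/2$ is convex.
\end{assumption}

SCAD and MCP satisfy Assumption~\ref{a3}. It is needed only for our positive
results. The lower bound applies to the following class of methods.

\begin{definition}
A \emph{product} is an exact evaluation of $\A(u\odot v)\in\R^n$ or of
$\A^*(r)v\in\R^d$, for chosen $u,v\in\R^d$ and $r\in\R^n$. A \emph{first-order
method} knows $y$ and has access to the design through adaptively chosen products.
It may be randomized and may perform any measurable computation. A method with $b$
\emph{bits of advice} also receives, at the start, a string of $b$ bits that may
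depend in any way on the data, the random seed and $\beta^\star$.
\end{definition}

A value of $L$ costs one product, a gradient two, and a Hessian--vector product
four. One product takes $O(nd^2)$ operations, which is the size of the input.

The results are expressed through a scalar problem. With $G\sim N(0,1)$
independent of $\Theta$, let
\[
m(\gamma)=\E\big[\E(\Theta\mid\sqrt\gamma\,\Theta+G)^2\big],\qquad\gamma\ge0 .
\]
It is known that
$m'(\gamma)=\E[\operatorname{Var}(\Theta\mid\sqrt\gamma\,\Theta+G)^2]$
\citep{GWSV}. Hence $m$ is continuous and strictly increasing, $m<1$, and
$m(\gamma)=\gamma+o(\gamma)$ near zero if $\E\Theta=0$. Comparison with a linear
estimator gives $m(\gamma)\ge\gamma/(1+\gamma)$. Define
\begin{equation}\label{qstar}
\Gamma(q)=\frac{2\alpha q}{1+\sigma^2-q^2},\qquad
q_\star(\alpha)=\inf\{q\in(0,1):\ m(\Gamma(q))<q\},
\end{equation}
with $\inf\emptyset=1$. The function $q_\star$ is nondecreasing. Our first theorem
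shows that it is a barrier for all first-order methods.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $q_\star(\alpha)<q<1$. There
is $c>0$ such that, for all large $d$, the output $\hat\beta$ of every first-order
method with at most $cd$ products and at most $cd$ bits of advice satisfies
\[
\PP\{\ov(\hat\beta)>q\}\le e^{-cd}.
\]
\end{theorem}

\begin{remark}
Within this budget, Theorem~\ref{t1} covers proximal gradient and reweighted
$\ell_1$ methods with any penalty, line search and data-driven tuning. The advice
can name the best of exponentially many random restarts. It also covers the
initialization of \citet{CNL} used by \citet{FYZW}. That rule keeps the
coordinates at which the diagonal of $\A^*(y)/n$ exceeds a multiple of
$\sqrt{\ln d/n}$. Here the diagonal entries are conditionally Gaussian with mean
$O(\ln d/d)$ and variance $O(1/d)$, so with probability tending to one at most
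$d^{1-c'}$ are kept, for some $c'>0$. Listing them takes $o(d)$ bits, and reading
the corresponding submatrix takes $o(d)$ products.
\end{remark}

The barrier can be reached quickly. We write $q_\star(\alpha-)$ for the left limit,
which equals $q_\star(\alpha)$ for all but countably many $\alpha$.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $0<q<q_\star(\alpha-)$. There
is a first-order method with $O(\ln d)$ products and no advice whose output is a
unit vector $\hat\beta$ with $\PP\{\ov(\hat\beta)>q\}\to1$.
\end{theorem}

The method is built from Algorithm~\ref{alg1}. Apart from the products, it uses
$O(d)$ evaluations of scalar posterior means and linear algebra in subspaces of
dimension $O(\ln d)$. For vanishing noise, the two theorems give the threshold
\eqref{astar}. We compare it with
$\alpha_{\rm lin}=\sup_{\gamma>0}\gamma\{1-m(\gamma)\}$, the threshold of Bayesian
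message passing for linear measurements.

\begin{theorem}\label{t3}
Let Assumptions \ref{a1}--\ref{a3} hold with $\sigma=0$.
\begin{itemize}
\item[(i)] If $\alpha<\alpha_\star$, there is $c>0$ such that, for large $d$, every
first-order method with at most $cd$ products and $cd$ bits of advice has
$\dist(\hat\beta,\beta^\star)\ge c$ with probability at least $1-e^{-cd}$. If
$\alpha>\alpha_\star$, then for each fixed $\epsilon>0$, $O(\ln d)$ products give
$\dist(\hat\beta,\beta^\star)\le\epsilon$ with probability tending to one.
\item[(ii)] Let $\alpha>\max\{\alpha_\star,\rho\}$. Let $\beta^k$ be the iterates
of Algorithm~\ref{alg2}, tuned as in Proposition~\ref{p2} and started from the
estimate in (i) with $\epsilon$ small enough. There is $\vartheta\in(0,1)$ such that
the following hold with probability tending to one.
\begin{itemize}
\item[(a)] If $\sigma_d=0$, then $\dist(\beta^k,\beta^\star)\le\vartheta^k$ for all
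$k$.
\item[(b)] If $\sigma_d\sqrt{\ln d}\to0$ and $\PP(0<|\Theta|<c_1)=0$ for some
$c_1>0$, then $\beta^k$ converges linearly to a strict local minimizer $\beta^o$ of
\eqref{prob}, with $\supp\beta^o=S$ and $\dist(\beta^o,\beta^\star)\le C\sigma_d$.
Moreover, $\supp\beta^k=S$ for all $k\ge C\ln d$.
\end{itemize}
\item[(iii)] We have
$\alpha_{\rm lin}\le\alpha_\star\le(1+\alpha_{\rm lin})/2\le
\min\{1,\ 1/2+\rho\ln(e/\rho)\}$. If $\E\Theta=0$, then also $\alpha_\star\ge1/2$.
\end{itemize}
\end{theorem}

\begin{remark}
If the nonzero entries have a density, then $\gamma\{1-m(\gamma)\}\to\rho$ as
$\gamma\to\infty$ \citep{WV}. In that case $\alpha_\star\ge\rho$, and
$\alpha_\star$ is also the threshold for exact recovery.
\end{remark}

\begin{example}
The synthetic experiments of \citet{FYZW} use sparse Gaussian signals with
$s/d\le10/128$. For $\rho\le10/128$, taking $t=1.25$ in \eqref{soft} below gives
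$\alpha_{\rm lin}<0.28$, so $0.5\le\alpha_\star<0.64$. Their success rates climb
between $n/d=0.3$ and $0.6$. Only rough agreement can be expected, because $s$ is
close to $\sqrt d$ in those experiments.
\end{example}

Our last theorem gives a guarantee that needs no distribution for the signal, and
a lower bound that allows every estimator.

\begin{theorem}\label{t4}
Let Assumption \ref{a1} hold, and put
\[
q_G(\alpha)=\Big(\alpha-\sqrt{(1-\alpha)^2+\sigma^2}\Big)_+ .
\]
\begin{itemize}
\item[(i)] For $0<q<q_G(\alpha)$, one method with $O(\ln d)$ products satisfies
$\PP\{\ov(\hat\beta)>q\}\to1$ for every deterministic sequence of unit vectors
$\beta^\star$.
\item[(ii)] If $\sigma_d=\sigma>0$ and $\beta^\star\sim N(0,I_d/d)$, then every
estimator based on the full data satisfies
$\limsup\E\ov(\hat\beta)\le q_G(\alpha)$.
\item[(iii)] Let $\sigma_d=0$ and let $\beta^\star$ be a deterministic unit vector.
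If $\alpha>1$, then with probability tending to one, the method in (i) with $q$
close to one, followed by gradient descent on $L$, converges linearly to
$\pm\beta^\star$. If $n<d$, the equations \eqref{model} almost surely have
infinitely many solutions.
\end{itemize}
\end{theorem}

\section{Optimization Algorithm}

The first algorithm is a form of message passing in which each new vector is
orthogonalized against the earlier ones. Orthogonalization was used as a proof
device by \citet{MW}, and spectral starts for message passing were analyzed by
\citet{MV}. Put $\kappa=2\alpha/(1+\sigma^2)$. Let $q_0=0$ if $\E\Theta\ne0$. If
$\E\Theta=0$, assume $\kappa>1$ and let $q_0=1-1/\kappa$. With
$\delta_0=1+\sigma^2$, define
\begin{equation}\label{se}
\gamma_t=\frac{2\alpha q_t}{\delta_t},\qquad q_{t+1}=m(\gamma_t),\qquad
\delta_{t+1}=1+\sigma^2-q_{t+1}^2 .
\end{equation}
In the centered case $q_1\ge\gamma_0/(1+\gamma_0)=q_0$, and otherwise
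$q_1=(\E\Theta)^2>0$. In both cases $\gamma_1>\gamma_0$, and therefore
$q_0\le q_1<q_2<\dots<1$. The denoiser is the posterior mean of $\Theta$ given
$\gamma\Theta+\sqrt\gamma\,G=h$, that is,
\[
f_\gamma(h)=\frac{d}{dh}\ln\E\,e^{h\Theta-\gamma\Theta^2/2}.
\]

\begin{algorithm}[ht]
\caption{Orthogonalized message passing}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE Data, the law $\pi$, the noise level $\sigma$, integers $k$ and $T$
\STATE Set $r_0=y/\delta_0$ and $E_0=\spn(y)$.
\STATE If $\E\Theta\ne0$, set $V_0=\{0\}$ and $u_0=0$. Otherwise let
$M=\A^*(y)/\|y\|$, draw a uniform unit vector $v$, and set
$V_0=\spn(v,Mv,\dots,M^{k-1}v)$. Let $\phi$ maximize $\phi^\top M\phi$ over unit
vectors of $V_0$, and set $u_0=\sqrt{q_0}\,\phi$.
\STATE Set $h_0=\kappa u_0$.
\FOR{$t=0,\dots,T-1$}
\STATE $u_{t+1}=u_t+P_{V_t}^\perp f_{\gamma_t}(\sqrt d\,h_t)/\sqrt d$, except that
$u_{t+1}=u_t$ if $q_{t+1}=q_t$.
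\STATE $r_{t+1}=r_t+P_{E_t}^\perp\{y-\A(u_{t+1}u_{t+1}^\top)\}/\delta_{t+1}$.
\STATE $V_{t+1}=V_t+\spn(u_{t+1})$ and $E_{t+1}=E_t+\spn(r_{t+1})$.
\STATE $h_{t+1}=h_t+\frac2dP_{V_{t+1}}^\perp\{\A^*(r_{t+1})u_{t+1}-\A^*(r_t)u_t\}
+(\gamma_{t+1}-\gamma_t)u_{t+1}$.
\ENDFOR
\ENSURE $u_T$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p1}
Let Assumption \ref{a1} hold. Let $\beta^\star=\theta/\sqrt d$ be deterministic,
and suppose that the empirical law of the $\theta_j$ converges weakly and in second
moment to a law $\pi$ as in Assumption~\ref{a2}. If $\E\Theta=0$, suppose that
$\kappa>1$, that $k=\lceil C\ln d\rceil$ with $C=C(\kappa)$ large enough, and that
$\phi$ is signed so that $\ip{\phi}{\beta^\star}\ge0$. Then for each fixed $T$, both
$\|u_T\|^2$ and $\ip{u_T}{\beta^\star}$ tend to $q_T$ in probability.
\end{proposition}

The unknown sign is handled by running the algorithm twice; see the proof of
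Theorem~\ref{t2}. The second algorithm is the proximal gradient method for
\eqref{prob} with a fixed step. We allow the tuning parameter to decrease, as in the
path-following method of \citet{WLZ}.

\begin{algorithm}[ht]
\caption{Proximal gradient refinement}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE Data, a point $\beta^0$, a step $\tau<1/\mu$, parameters
$\lambda_0,\lambda_1,\dots$
\FOR{$k=0,1,\dots$}
\STATE $\beta^{k+1}=\arg\min_\beta\big\{\frac12\|\beta-\beta^k+\tau\nabla
L(\beta^k)\|^2+\tau P_{\lambda_k}(\beta)\big\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p2}
Let Assumptions \ref{a1}--\ref{a3} hold with $\alpha>\rho$. There are
$\tau,\lambda_\circ,R_0>0$ and $\vartheta\in(0,1)$ such that, with probability
tending to one, the following hold simultaneously for all $\beta^0$ with
$\dist(\beta^0,\beta^\star)\le R_0$.
\begin{itemize}
\item[(i)] Statement (ii)(a) of Theorem~\ref{t3} holds with
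$\lambda_k=\vartheta^k\lambda_\circ/\sqrt d$.
\item[(ii)] Statement (ii)(b) of Theorem~\ref{t3} holds with
$\lambda_k=\lambda=\lambda_\circ/\sqrt d$.
\end{itemize}
If $\alpha>1$, then (i) also holds for any deterministic unit vector $\beta^\star$,
with no penalty.
\end{proposition}

\section{Discussion}

For Gaussian designs and signals with independent entries, the choice of penalty
can lower the sampling ratio of a fast first-order method at most to
$\alpha_\star$. When the nonzero entries have a density, SCAD and MCP attain this
limit after a suitable start. Concavity enters in Proposition~\ref{p2}: large
coefficients are not shrunk, so local convergence needs only $\alpha>\rho$.

The order of the budget in Theorem~\ref{t1} cannot be improved in general. With $d$
products one can read the matrix $M$ of Algorithm~\ref{alg1}. By \eqref{spike}
below and a net argument, maximizing $v^\top Mv$ exhaustively over unit vectors with
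at most $2\rho d$ nonzero entries gives overlap at least
$1-C\{\rho\ln(e/\rho)/\kappa\}^{1/2}$ with probability tending to one. For small
$\rho$ this is close to one, even when $\E\Theta=0$ and $\kappa<1$, in which case
$q_\star(\alpha)=0$.

Theorem~\ref{t1} restricts access to the design. It does not rule out every
polynomial-time algorithm; for example, it does not cover methods that form the
full Jacobian. The proofs use the Gaussian law of the design throughout. We do not
know whether the threshold is the same for other designs with independent entries.

\appendix
\section{Proof of Theorem 1}

In the appendices $x=\beta^\star$ and $X=xx^\top$. Let $\Sy$ be the space of
symmetric $d\times d$ matrices with the trace inner product. Then
$\Z=(Z_1,\dots,Z_n)$ is a standard Gaussian vector of $\R^n\otimes\Sy$. For unit
vectors $r,u,v$, the variable $r^\top\A(u\odot v)$ has variance at most one. A union
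bound over three nets shows that, with probability at least $1-e^{-d}$,
\begin{equation}\label{norm}
\|\A(u\odot v)\|\le C\sqrt d\,\|u\|\|v\|,\qquad\|\A^*(r)\|\le C\sqrt d\,\|r\|
\qquad\text{for all }u,v,r .
\end{equation}

Let $\M r=r\otimes X$, so that $y=\M^*\Z+\varepsilon$. For a subspace $\K$ of
$\R^n\otimes\Sy$, define
\[
\Sigma(\K)=\sigma_d^2I+\M^*P_\K^\perp\M,\qquad
\zeta(\K)=\Sigma(\K)^{-1}(y-\M^*P_\K\Z).
\]
To \emph{reveal} $\K$ means to observe $P_\K\Z$. We reveal increasing subspaces,
each chosen as a function of the past. The past consists of $x$, $y$, the earlier
observations, and any independent auxiliary variables drawn so far. The next lemma
is a form of the conditioning argument of \citet{Bol} and \citet{BM}.

\begin{lemma}\label{l1}
Suppose that $\K$ has been revealed, that $\K'\supset\K$ is revealed next, and that
$\Sigma(\K')$ is invertible. Let $\Pi=P_{\K'}-P_\K$. Given the past,
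\begin{align*}
\Pi\Z&\sim N\big(\Pi\M\zeta(\K),\ \Pi-\Pi\M\Sigma(\K)^{-1}\M^*\Pi\big),\\
\zeta(\K')-\zeta(\K)&\sim N\big(0,\ \Sigma(\K')^{-1}-\Sigma(\K)^{-1}\big).
\end{align*}
\end{lemma}

\begin{proof}
Given $x$, each observation is a linear function of the Gaussian vector
$(\Z,\varepsilon)$, and that function is determined by the past. By induction, the
conditional law is the same as if the functions had been fixed in advance. Write
$\Sigma,\zeta$ and $\Sigma',\zeta'$ for the quantities attached to $\K$ and $\K'$.
Then $P_\K^\perp\Z$ is a standard Gaussian vector of $\K^\perp$ conditioned on
$\M^*P_\K^\perp\Z+\varepsilon=\Sigma\zeta$, which gives the first formula. Next,
$\Sigma'\zeta'=\Sigma\zeta-\M^*\Pi\Z$ and $\M^*\Pi\M=\Sigma-\Sigma'$. So
$\Sigma'\zeta'$ has mean $\Sigma'\zeta$ and covariance
$\Sigma'-\Sigma'\Sigma^{-1}\Sigma'$, which gives the second.
\end{proof}

For a subspace $V\subset\R^d$, let $\Sy(V)$ be the symmetric matrices with range in
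$V$, and let $\B(V)=\Sy(V^\perp)^\perp=\spn\{v\odot w:v\in V,\ w\in\R^d\}$. For
$E\subset\R^n$, put
\[
\K(E,V)=\big(E\otimes\B(V)\big)\oplus\big(E^\perp\otimes\Sy(V)\big).
\]
This space increases with $E$ and $V$. Revealing it determines every product with
$u,v\in V$ and $r\in E$. For $\K=\K(E,V)$ and
$\Delta=\sigma_d^2+\|x\|^4-\|P_Vx\|^4$, we have
\begin{equation}\label{sig}
\Sigma(\K)=\Delta P_E^\perp+\big(\sigma_d^2+\|P_V^\perp x\|^4\big)P_E,\qquad
P_E^\perp\zeta(\K)=\frac{P_E^\perp\{y-\A(P_VXP_V)\}}{\Delta}.
\end{equation}

The next lemma bounds what a low-dimensional subspace can capture when it is
computed from one noisy copy of the signal.

\begin{lemma}\label{l2}
Let Assumption \ref{a2} hold, let $m(\bar\gamma)<\bar q$, and let
$W=\sqrt{\bar\gamma}\,\theta+g$ with $g\sim N(0,I_d)$ independent of $\theta$. There
is $c_0>0$ with the following property for large $d$. If a subspace $V$ of dimension
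at most $c_0d$ is a function of $W$ and of independent randomness, then
$\PP(\|P_Vx\|^2>\bar q)\le e^{-c_0d}$.
\end{lemma}

\begin{proof}
Let $3\epsilon=\sqrt{\bar q}-\sqrt{m(\bar\gamma)}$, and choose $K$ with
$\E\Theta^21_{\{|\Theta|>K\}}<\epsilon^2$. Put
$\theta_j'=\theta_j1_{\{|\theta_j|\le K\}}$ and $\hat\theta_j=\E(\theta_j'\mid W_j)$.
Then $(\E\hat\theta_j^2)^{1/2}<\sqrt{m(\bar\gamma)}+\epsilon$. By Chernoff's bound,
outside an event of exponentially small probability,
$\|\theta-\theta'\|\le\epsilon\sqrt d$ and
$\|\hat\theta\|\le(\sqrt{m(\bar\gamma)}+\epsilon)\sqrt d$. Given $W$ and $V$, the
coordinates of $\theta'-\hat\theta$ are independent and centered, with ranges of
length $2K$. Hoeffding's inequality on a $1/2$-net of the unit sphere of $V$ gives
\[
\PP\big(\|P_V(\theta'-\hat\theta)\|>\epsilon\sqrt d\big)\le
5^{c_0d}e^{-\epsilon^2d/(8K^2)} .
\]
Take $c_0$ small and use the triangle inequality.
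\end{proof}

We need two more standard facts. First, let $Y\in\R^p$ be a sum of conditionally
centered Gaussian increments whose conditional covariances sum to at most $\nu I$.
Then $\E e^{\ip wY}\le e^{\nu\|w\|^2/2}$ for all $w$, which implies \citep{HKZ}
\begin{equation}\label{mart}
\PP\{\|Y\|>\sqrt\nu(\sqrt p+z)\}\le e^{-z^2/2}\qquad(z>0).
\end{equation}
Second, let $D(P\|Q)=\ln\int(dP/dQ)\,dP$, with $D=\infty$ if there is no density.
This divergence adds over independent components. If
$C^{-1}I\preceq\Omega,\tilde\Omega\preceq CI$ and
$\Omega\preceq\frac32\tilde\Omega$, then
\begin{equation}\label{renyi}
D\big(N(w,\Omega)\,\|\,N(\tilde w,\tilde\Omega)\big)\le
C'\big(\|w-\tilde w\|^2+\|\Omega-\tilde\Omega\|_F^2\big),
\end{equation}
where $C'$ depends only on $C$. This follows by simultaneous diagonalization from the
scalar formula
$D(N(w,\omega)\|N(0,1))=w^2/(2-\omega)-\frac12\ln\{1-(1-\omega)^2\}$.

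\medskip\noindent{\bf Proof of Theorem 1.}
It suffices to prove an exponential bound for deterministic methods without advice.
Indeed, we can condition on the seed, take a union bound over the advice strings, and
decrease $c$.

Choose $\bar q\in(0,q)$ with $m(\Gamma(\bar q))<\bar q$. Then choose
$\bar\gamma>\Gamma(\bar q)$ with $m(\bar\gamma)<\bar q$, and let $c_0$ be given by
Lemma~\ref{l2}. Put
\[
B^2=\frac{\bar\gamma}{2\bar q}>\frac{\alpha}{1+\sigma^2-\bar q^2}.
\]
We use a small constant $\eta>0$. The constants $C$ below do not depend on $\eta$, and
$d$ is so large that $|\sigma_d^2-\sigma^2|\le\eta$.

A method with $T$ products can be simulated in $N=2T+1$ rounds of the following form.
In round $t$ it chooses unit vectors $v_t\perp V_{t-1}$ and $e_t\perp E_{t-1}$, using
$y$ and the earlier answers. Here $V_t=\spn(v_1,\dots,v_t)$ and
$E_t=\spn(e_1,\dots,e_t)$. The space $\K_t=\K(E_t,V_t)$ is then revealed, and the
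answer is $(P_{\K_t}-P_{\K_{t-1}})\Z$. The last round is used to place $\hat\beta$ in
$V_N$. We assume that $N/d$ is small in terms of $\eta$ and $c_0$. Write
\[
x_t=P_{V_t}x,\quad\zeta_t=\zeta(\K_t),\quad
\Delta_t=\sigma_d^2+\|x\|^4-\|x_t\|^4,\quad a_t=\ip{v_t}x,\quad
b_t=\ip{e_t}{\zeta_{t-1}}.
\]
We have $\ov(\hat\beta)\le\|x_N\|^2$, and $|\|x\|^2-1|\le\eta$ outside an event of
exponentially small probability. So it suffices to bound, uniformly in $0\le k<N$, the
probability of
\[
\mathcal C_k=\big\{|\|x\|^2-1|\le\eta,\ \ \|x_k\|^2\le\bar q<\|x_{k+1}\|^2\big\}.
\]
On this event \eqref{sig} gives $C^{-1}I\preceq\Sigma(\K_t)\preceq CI$ for $t\le k$.

\smallskip\noindent\emph{Step 1: the size of $b=(b_1,\dots,b_k)$.}
Let $\zeta_t^\circ=\sum_{j\le t}b_je_j+P_{E_t}^\perp\zeta_t$. Given $x$, we have
$\zeta_0^\circ\sim N(0,\Delta_0^{-1}I)$. The increments are
$\zeta_t^\circ-\zeta_{t-1}^\circ=P_{E_t}^\perp(\zeta_t-\zeta_{t-1})$. By
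Lemma~\ref{l1} they are conditionally centered Gaussian, with covariance
$(\Delta_t^{-1}-\Delta_{t-1}^{-1})P_{E_t}^\perp$. The covariances up to time $t$
therefore sum to at most $\Delta_t^{-1}I$.

The remainder $\zeta_t-\zeta_t^\circ$ has increments $P_{E_t}(\zeta_t-\zeta_{t-1})$. In
the coordinates $e_1,\dots,e_N$ it is a martingale in $\R^N$. Its conditional
covariances are diagonal and sum to at most $\|\Sigma(\K_t)^{-1}\|\,I$.

Fix $x$ with $|\|x\|^2-1|\le\eta$. Stop both martingales just before the first round
with $\|x_t\|^2>\bar q$; this is allowed because $x_t$ is known before round $t$ is
answered. Until then $\Delta_t\ge1+\sigma^2-\bar q^2-3\eta$. For small $\eta$,
\eqref{mart} shows that on $\mathcal C_k$, outside an event of exponentially small
probability,
\begin{equation}\label{good}
\|\zeta_t^\circ\|\le B\sqrt d,\qquad\|\zeta_t-\zeta_t^\circ\|\le\eta\sqrt d
\qquad(0\le t\le k).
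\end{equation}
In particular $\|b\|\le B\sqrt d$. Also $\|a\|\le\sqrt{\bar q}$ for
$a=(a_1,\dots,a_k)$.

Take an $\eta$-net of the ball of radius $\sqrt{\bar q}$ in $\R^k$, and an
$\eta\sqrt d$-net of the ball of radius $B\sqrt d$. There are at most $(C/\eta)^{2k}$
pairs $(\tilde a,\tilde b)$ of net points. Fix one. Let $\mathcal G$ be the part of
$\mathcal C_k$ on which \eqref{good} holds, the first bound in \eqref{norm} holds for
$u,v\in V_k$, and
\[
\|a-\tilde a\|\le\eta,\qquad\|b-\tilde b\|\le\eta\sqrt d .
\]
The event $\mathcal G$ is determined by $x$, $y$ and the first $k$ answers.

\smallskip\noindent\emph{Step 2: a comparison law.}
Let $e$ run through $e_1,\dots,e_t$ and an orthonormal basis of $E_t^\perp$. The answer
in round $t$ has one component in each space $e\otimes\mathbb D_{t,e}$, where
\[
\mathbb D_{t,e}=\begin{cases}
\Sy(V_t)\ominus\Sy(V_{t-1}),&e\perp E_t,\\
\B(V_t)\ominus\Sy(V_{t-1}),&e=e_t,\\
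\B(V_t)\ominus\B(V_{t-1}),&e=e_j,\ j<t .
\end{cases}
\]
Let $K_{t,e}$ be the projection of $X$ onto $\mathbb D_{t,e}$. The matrix
$\Sigma(\K_{t-1})$ is diagonal in this basis. So by Lemma~\ref{l1}, the components are
conditionally independent, with laws
\begin{equation}\label{true}
N\Big(\ip e{\zeta_{t-1}}K_{t,e},\ I-\frac{K_{t,e}\otimes K_{t,e}}
{e^\top\Sigma(\K_{t-1})e}\Big).
\end{equation}
The smallest eigenvalue of this covariance is
$e^\top\Sigma(\K_t)e/e^\top\Sigma(\K_{t-1})e$, which is at least $1/C$ on $\mathcal G$.

We now define a second law $\tilde\PP$ for $x$, $y$ and the first $k$ answers. The
signal has the law in Assumption~\ref{a2}, and $y\sim N(0,(1+\sigma^2)I)$ is
independent of it. The method chooses $v_t$ and $e_t$ by its usual rules. Put
\begin{gather*}
\tilde x_t=\sum_{l\le t}\tilde a_lv_l,\qquad
\tilde\Delta_t=1+\sigma^2-\|\tilde x_t\|^4,\qquad
\tilde\zeta_t=\{y-\A(\tilde x_t\tilde x_t^\top)\}/\tilde\Delta_t,\\
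\tilde K_{t,e}=P_{\mathbb D_{t,e}}\big(\tilde x_t\tilde x_t^\top
+2\,\tilde x_t\odot P_{V_t}^\perp x\big),
\end{gather*}
where $\A(\tilde x_t\tilde x_t^\top)$ is computed from the first $t$ answers. Under
$\tilde\PP$, the components in round $t$ are conditionally independent, with laws
\begin{equation}\label{fake}
N\Big(\ip e{\tilde\zeta_{t-1}}\tilde K_{t,e},\ I-\frac{\tilde K_{t,e}\otimes
\tilde K_{t,e}}{\tilde\Delta_{t-1}}\Big)\quad(e\perp E_t),\qquad
N(\tilde b_j\tilde K_{t,e_j},\,I)\quad(e=e_j,\ j\le t).
\end{equation}
For $e\perp E_t$ we have
$\tilde K_{t,e}=\tilde x_t\tilde x_t^\top-\tilde x_{t-1}\tilde x_{t-1}^\top$. Hence the
first law in \eqref{fake} does not involve $x$, and its covariance has smallest
eigenvalue $\tilde\Delta_t/\tilde\Delta_{t-1}\ge1/C$.

For the second law, note that $\mathbb D_{t,e_j}$ is the orthogonal sum of a subspace of
$\Sy(V_t)$ and of the spaces $v_l\odot V_t^\perp$ with $\max(j,l)=t$. On the first
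summand the mean does not involve $x$. The map $w\mapsto\sqrt2\,v_l\odot w$ is an
isometry on $V_t^\perp$. Under it, the component in $v_l\odot V_t^\perp$ can be
generated as $P_{V_t}^\perp w_{jl}$, where
\[
w_{jl}=\sqrt2\,\tilde b_j\tilde a_l\,x+g_{jl},\qquad
g_{jl}\sim N(0,I_d)\ \text{independent}.
\]
Each pair $(j,l)$ is used exactly once. The coefficients are deterministic, and the total
signal-to-noise ratio for $\theta=\sqrt d\,x$ is
\[
2\|\tilde a\|^2\|\tilde b\|^2/d\le2\bar qB^2=\bar\gamma .
\]
By sufficiency, the whole family $(w_{jl})$ can be generated from
$\sqrt{\bar\gamma}\,\theta+g$ and independent randomness. The same is then true of
$V_{k+1}$, and Lemma~\ref{l2} gives
\begin{equation}\label{rare}
\tilde\PP(\mathcal G)\le e^{-c_0d}.
\end{equation}

\smallskip\noindent\emph{Step 3: the two laws are close on $\mathcal G$.}
Let $D_t$ be the divergence of the conditional law of the answer in round $t$ under
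$\PP$ from that under $\tilde\PP$. Let $D_0$ be the corresponding quantity for $y$ given
$x$. We claim that, on $\mathcal G$,
\begin{equation}\label{close}
D_0+\dots+D_k\le C_1\eta^2d ,
\end{equation}
with $C_1$ independent of $\eta$. By \eqref{renyi}, $D_0\le C\eta^2d$.

Consider the components with $e\perp E_t$. For them
$K_t:=K_{t,e}=x_tx_t^\top-x_{t-1}x_{t-1}^\top$ does not depend on $e$, and neither does
$\tilde K_t:=\tilde K_{t,e}$. The spaces $\Sy(V_t)\ominus\Sy(V_{t-1})$ are mutually
orthogonal, so
\[
\sum_{t\le k}\|\tilde K_t\|_F^2\le1,\qquad
\sum_{t\le k}\|K_t-\tilde K_t\|_F^2
=\|x_kx_k^\top-\tilde x_k\tilde x_k^\top\|_F^2\le4\eta^2 .
\]
We have $|\Delta_{t-1}-\tilde\Delta_{t-1}|\le C\eta$. By \eqref{good},
$\|\zeta_{t-1}\|\le C\sqrt d$. By \eqref{sig} and \eqref{norm},
$\|P_{E_t}^\perp(\zeta_{t-1}-\tilde\zeta_{t-1})\|\le C\eta\sqrt d$. The covariances in
\eqref{true} and \eqref{fake} differ by at most $C\eta$, so \eqref{renyi} applies.
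Summing over $e$, these components contribute at most
\[
Cd\big(\|K_t-\tilde K_t\|_F^2+\eta^2\|\tilde K_t\|_F^2\big)
\]
to $D_t$, and at most $C\eta^2d$ in total.

Now consider $e=e_j$. The covariance in \eqref{true} lies between $I/C$ and $I$, so
\eqref{renyi} applies again. The spaces $\mathbb D_{t,e_j}$, $t\ge j$, are orthogonal,
and hence $\sum_t\|K_{t,e_j}\|_F^2\le\|x\|^4$. The covariance terms thus contribute at
most $C$ for each $j$, and at most $Ck\le C\eta^2d$ in total. The squared difference of
the means is at most
\begin{equation}\label{means}
2\big(\ip{e_j}{\zeta_{t-1}}-\tilde b_j\big)^2\|K_{t,e_j}\|_F^2
+2\tilde b_j^2\,\|K_{t,e_j}-\tilde K_{t,e_j}\|_F^2 .
\end{equation}
Since $P_{\B(V_t)}X=x_tx_t^\top+2x_t\odot P_{V_t}^\perp x$, the term with $t=j$ is at
most $C(b_j-\tilde b_j)^2+C\eta^2\tilde b_j^2$. These terms sum to at most $C\eta^2d$.
For $j<t$,
\[
K_{t,e_j}=a_t^2\,v_tv_t^\top+2a_t\,v_t\odot P_{V_t}^\perp x,
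\]
and $\tilde K_{t,e_j}$ is the same expression with $\tilde a_t$ in place of $a_t$.
Moreover,
\[
\sum_{j<t}\big(\ip{e_j}{\zeta_{t-1}}-\tilde b_j\big)^2\le
\big(\|\zeta_{t-1}-\zeta^\circ_{t-1}\|+\|b-\tilde b\|\big)^2\le4\eta^2d .
\]
So the sum of \eqref{means} over $j<t$ is at most
$Cd\{\eta^2a_t^2+(a_t-\tilde a_t)^2\}$. Summing over $t$ proves \eqref{close}.

\smallskip\noindent\emph{Step 4: change of measure.}
Let $\ell_t$ be the logarithm of the ratio of the two conditional densities in round $t$.
The process $\exp\sum_{l\le t}(\ell_l-D_l)$, set to zero from the first round with
$D_l=\infty$, is a nonnegative supermartingale under $\PP$ with mean at most one. By
\eqref{close} and Markov's inequality, the part of $\mathcal G$ on which
$\sum_{t\le k}\ell_t>(C_1+1)\eta^2d$ has probability at most $e^{-\eta^2d}$. On the rest
of $\mathcal G$ we use \eqref{rare}. This gives
\[
\PP(\mathcal G)\le e^{-\eta^2d}+e^{(C_1+1)\eta^2d-c_0d}\le2e^{-\eta^2d},
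\]
provided that $(C_1+2)\eta^2\le c_0$. Fix such an $\eta$. There are at most
$N(C/\eta)^{2N}$ choices of $k$ and $(\tilde a,\tilde b)$, which is at most
$e^{\eta^2d/2}$ when $N/d$ is small enough. A union bound completes the proof.\qed

\section{Proofs of Propositions 1 and 2}

\noindent{\bf Proof of Proposition 1.}
All limits are in probability. For vectors in the signal space, $u\approx u'$ means
$\|u-u'\|\to0$. For vectors in the measurement space, $r\simeq r'$ means
$\|r-r'\|/\sqrt d\to0$. Put $\K_0=E_0\otimes\B(V_0)$, and $\K_t=\K(E_t,V_t)$ for
$t\ge1$. We construct independent $g_0,g_1,\ldots\sim N(0,I_d)$ and set
\[
H_t=\gamma_t\theta+\sum_{l=0}^t\sqrt{\gamma_l-\gamma_{l-1}}\,g_l,\qquad
\hat x_t=f_{\gamma_t}(H_t)/\sqrt d,
\]
where $\gamma_{-1}=0$. We prove the following statements by induction on $t$.
\begin{itemize}
\item[(a)] $P_{V_t}x\approx u_t$ and $\|u_t\|^2\to q_t$. If $t\ge1$, then
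$u_t\approx\hat x_{t-1}$.
\item[(b)] $\zeta(\K_t)\simeq r_t$ and $\|r_t\|^2/n\to1/\delta_t$. On $E_t^\perp$, the
matrix $\Sigma(\K_t)$ is a scalar that tends to $\delta_t$.
\item[(c)] $h_t\approx H_t/\sqrt d$.
\end{itemize}
Since $u_t\in V_t$, statement (a) implies the proposition.

\smallskip\noindent\emph{The start.}
If $\E\Theta\ne0$, the case $t=0$ is immediate. Suppose that $\E\Theta=0$, and put
$\bar x=x/\|x\|$ and $e=y/\|y\|$. Given $y$, the matrix $M$ is standard Gaussian on the
orthogonal complement of $X$. Its coordinate along $\bar x\bar x^\top$ has mean
$\|x\|^2\|y\|/(\sigma_d^2+\|x\|^4)$ and variance at most one. Hence, in operator norm,
\begin{equation}\label{spike}
\sqrt{2/d}\,M=\sqrt\kappa\,\bar x\bar x^\top+\sqrt{2/d}\,W+o_P(1),
\end{equation}
where $W$ is distributed as $Z_1$. For $\kappa>1$, the largest eigenvalue of such a
matrix tends to $\sqrt\kappa+1/\sqrt\kappa>2$, the others are at most $2+o_P(1)$ in
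modulus, and the squared inner product of the top eigenvector with $\bar x$ tends to
$1-1/\kappa=q_0$ \citep{BGN}. The inner product of $v$ with this eigenvector exceeds
$1/d$ in modulus with probability tending to one. For $C$ large, the direction of
$M^{k-1}v$ therefore approaches the eigenvector. Since $\phi$ has at least as large a
Rayleigh quotient, so does $\phi$. Thus $\ip\phi x\to\sqrt{q_0}$.

We next show that $V_0$ captures no more of $x$ than $\phi$ does. Let $v_1=v$,
$U_j=\spn(v_1,\dots,v_j)$ and $w_j=\sqrt{2/d}\,P_{U_j}^\perp Mv_j$, and let
$v_{j+1}=w_j/\|w_j\|$. Then $V_0=U_k$. Put $a_j=\ip{v_j}{\bar x}$ and
$p_j=\|P_{U_j}^\perp\bar x\|^2$, and reveal the spaces $E_0\otimes\B(U_j)$ in turn. As
long as $p_j\ge1/(\kappa+2)$, Lemma~\ref{l1} shows that $\zeta$ moves only along $e$, as a
martingale of bounded variance. It also shows that $w_j$ is conditionally Gaussian with
mean $\sqrt{\kappa_j}\,a_jP_{U_j}^\perp\bar x$, where
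$\sqrt{\kappa_j}=\sqrt{2/d}\,\|x\|^2\ip e\zeta$ for the current $\zeta$. The covariance is
$P_{U_j}^\perp/d$ minus a positive semidefinite matrix of rank at most one. Consequently
$\kappa_j\to\kappa$ uniformly in $j$. With probability tending to one, uniformly over
these $j\le k$,
\[
\ip{w_j}{\bar x}=\sqrt{\kappa_j}\,a_jp_j+O(\ln d/\sqrt d),\qquad
\|w_j\|^2=1+\kappa_ja_j^2p_j+O(\ln d/\sqrt d).
\]
Since $p_{j+1}=p_j-\ip{w_j}{\bar x}^2/\|w_j\|^2$, this gives
$1/p_{j+1}=1/p_j+\kappa_ja_j^2+O(\ln d/\sqrt d)$. Summing, and using $p_1\to1$, we get
\[
1/p_{j+1}=1+\kappa(1-p_j)+o_P(1).
\]
So $p_j$ never falls below $1/(\kappa+2)$. As $p_{k+1}\le p_k$, we also get
$(1-p_k)/p_k\le\kappa(1-p_k)+o_P(1)$, and hence $1-p_k\le q_0+o_P(1)$. This proves (a) and
(b) for $t=0$.

The law of $(V_0,\phi)$ is invariant under the orthogonal maps that fix $x$. Let
$\phi_\perp$ be the part of $\phi$ orthogonal to $x$, and set
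$g_0=\chi\,\phi_\perp/\|\phi_\perp\|+\xi\bar x$, where $\chi\sim\chi_{d-1}$ and
$\xi\sim N(0,1)$ are new independent variables. Then $g_0\sim N(0,I_d)$ and
$\phi\approx\sqrt{q_0}\,x+\sqrt{(1-q_0)/d}\,g_0$. Since $\gamma_0=\kappa-1$, this is (c) for
$t=0$.

Let $V'=V_0\ominus\spn(\phi)$. We shall use that
\begin{equation}\label{krylov}
P_{V'}z\approx0\quad\text{whenever $z$ is a function of $g_0,\dots,g_t$ and
$\|z\|=O_P(1)$.}
\end{equation}
Indeed, $P_{V'}\phi=0$ and $P_{V'}x\approx0$, and the angle between $x$ and $\phi$ stays
away from zero. This handles the part of $z$ in $\spn(x,\phi)=\spn(x,g_0)$. The vectors
$g_1,\dots,g_t$ will be independent of $(V',g_0)$. So given $g_0,\dots,g_t$, the law of
$V'$ is invariant under the orthogonal maps that fix $x$ and $g_0$. The remaining part of
$z$ then has expected squared projection at most $\|z\|^2k/(d-2)$.

\smallskip\noindent\emph{The update of $u$.}
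Assume (a)--(c) up to time $t$. The function $f_\gamma$ is the derivative of a smooth
convex function of at most quadratic growth, so it is continuous with at most linear
growth. The empirical law of the rows of $(\theta,H_0,\dots,H_t)$ converges weakly and in
second moment. Averages of continuous functions of quadratic growth therefore converge,
and their limits do not change if a column is perturbed by a vector of norm
$o_P(\sqrt d)$. By (c), $f_{\gamma_t}(\sqrt d\,h_t)/\sqrt d\approx\hat x_t$, and
$\|\hat x_t\|^2\to m(\gamma_t)=q_{t+1}$.

In the limiting scalar model, the last of $H_0,\dots,H_t$ is sufficient for $\Theta$. Hence
$z=x-\hat x_t$ is asymptotically orthogonal to $H_0/\sqrt d$ and to
$\hat x_0,\dots,\hat x_t$, and so to $u_0,\dots,u_t$. The space $V_t$ is the orthogonal sum
of $V_0$ and the lines spanned by the nonzero increments $u_l-u_{l-1}$, whose squared norms
tend to $q_l-q_{l-1}>0$. Together with \eqref{krylov}, this gives $P_{V_t}z\approx0$.
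Therefore $P_{V_t}\hat x_t\approx u_t$ and $\|P_{V_t}^\perp\hat x_t\|^2\to q_{t+1}-q_t$. In
both cases of line 5 we obtain $u_{t+1}\approx\hat x_t$. The same reasoning now gives
$P_{V_{t+1}}z\approx0$, which proves (a) at time $t+1$.

\smallskip\noindent\emph{The update of $r$.}
Reveal $\K'=\K_t+\R^n\otimes\Sy(V_{t+1})$, and let $\zeta'=\zeta(\K')$. On $E_t^\perp$, the
matrix $\Sigma(\K')$ is a scalar that tends to $\delta_{t+1}$. On $E_t$ it is a scalar that
is at least $(1-q_{t+1})^2-o_P(1)$. Since $\dim E_t\le t+1$, Lemma~\ref{l1} and (b) give
\[
P_{E_t}\zeta'\simeq r_t,\qquad
\|P_{E_t}^\perp\zeta'\|^2/n\to1/\delta_{t+1}-1/\delta_t .
\]
The vector $P_{E_t}^\perp\zeta'$ is given by the second formula in \eqref{sig} with $E=E_t$
and $V=V_{t+1}$. By (a) and \eqref{norm}, $P_{E_t}^\perp\zeta'\simeq r_{t+1}-r_t$. Thus
$r_{t+1}\simeq\zeta'$ and $\|r_{t+1}\|^2/n\to1/\delta_{t+1}$. Now reveal $\K_{t+1}\supset\K'$.
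This changes $\Sigma$ only on $E_{t+1}$, so $\|\zeta(\K_{t+1})-\zeta'\|=O_P(1)$. This proves
(b) at time $t+1$.

\smallskip\noindent\emph{The update of $h$.}
For $w\perp V_{t+1}$, define
\[
\mathcal Tw=(r_{t+1}-r_t)\otimes(u_{t+1}\odot w)+r_t\otimes\{(u_{t+1}-u_t)\odot w\}.
\]
Since $r_{t+1}-r_t\perp E_t$ and $u_{t+1}-u_t\perp V_t$, the two terms are orthogonal and lie
in $\K_{t+1}\ominus\K'$. Moreover $\|\mathcal Tw\|=\nu\|w\|$, where
\[
\nu^2=\tfrac12\big(\|r_{t+1}\|^2\|u_{t+1}\|^2-\|r_t\|^2\|u_t\|^2\big),\qquad
4\nu^2/d\to\gamma_{t+1}-\gamma_t .
\]
Line 8 reads $h_{t+1}=h_t+(2/d)\mathcal T^*\Z+(\gamma_{t+1}-\gamma_t)u_{t+1}$. Condition on
the past just before $\K_{t+1}$ is revealed. By Lemma~\ref{l1}, $(2/d)\mathcal T^*\Z$ is
Gaussian with mean
\[
\frac2d\big\{\ip{r_{t+1}}{\zeta'}\ip{u_{t+1}}x-\ip{r_t}{\zeta'}\ip{u_t}x\big\}
P_{V_{t+1}}^\perp x\approx(\gamma_{t+1}-\gamma_t)(x-u_{t+1}).
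\]
The covariance of $\mathcal T^*\Z$ is $\nu^2P_{V_{t+1}}^\perp$ minus a positive semidefinite
matrix. That matrix has rank at most one, because $\M^*\mathcal Tw$ depends on $w$ only
through $\ip wx$. Adding independent Gaussian noise in $O(\ln d)$ directions therefore turns
the centered vector into $\nu g_{t+1}$, where $g_{t+1}\sim N(0,I_d)$ is independent of the
past. The added noise has norm $O_P(\nu\sqrt{\ln d})=o_P(d)$. Hence
\[
h_{t+1}\approx h_t+(\gamma_{t+1}-\gamma_t)x+\sqrt{(\gamma_{t+1}-\gamma_t)/d}\;g_{t+1},
\]
which is (c) at time $t+1$.\qed

\medskip\noindent{\bf Proof of Proposition 2.}
The statements below hold with probability tending to one. By symmetry we may assume that
$\|\beta^0-x\|\le R_0$.

\smallskip\noindent\emph{Curvature.}
The Hessian of the loss is
\[
\nabla^2L(\beta)=\frac2n\sum_iZ_i\beta\beta^\top Z_i+\frac1n\A^*\{\A(\beta\beta^\top)-y\}.
\]
By \eqref{norm}, for $\|\beta-x\|\le1$ it is within $C(\|\beta-x\|+\sigma_d)$ of $J^\top J/n$,
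where $J$ has independent rows $\sqrt2Z_ix\sim N(0,\|x\|^2I+X)$. For a fixed set $I$ of at
most $n$ columns, the least singular value of $J_I$ is at least
$\|x\|(\sqrt n-\sqrt{|I|}-z)$, except with probability $e^{-z^2/2}$ \citep{DS}. There are
$e^{O(\epsilon\ln(1/\epsilon))d}$ sets $I\supset S$ with $|I\setminus S|\le2\epsilon d$. Since
$\alpha>\rho$ and $\sigma_d\to0$, there are constants $\epsilon,\nu,\Lambda>0$ and $R\in(0,1/2)$
such that, for all these sets,
\begin{equation}\label{curv}
\|\nabla^2L(\beta)\|\le\Lambda,\qquad\lambda_{\min}\{\nabla^2L(\beta)_{II}\}\ge\nu
\qquad\text{if }\|\beta-x\|\le2R .
\end{equation}
Fix $\tau<\min\{1/\Lambda,1/\mu\}$. If $\alpha>1$, then \eqref{curv} holds with
$I=\{1,\dots,d\}$ for any unit vector $x$. Without noise, a gradient step then contracts the
distance to $x$ by the factor $1-\tau\nu$. This proves the last assertion.

\smallskip\noindent\emph{One step.}
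Put $\omega=\tau\sqrt\epsilon/4$, $\iota=\tau\nu/4$ and $A=a_0+2/\nu$. Let $x^o$ be supported in
$S$, with
\begin{equation}\label{target}
\|x^o-x\|\le R,\qquad\nabla_SL(x^o)=0,\qquad\|\nabla L(x^o)\|_\infty\le\iota\lambda,
\end{equation}
and let $N_\lambda=\#\{j\in S:|x_j^o|<A\lambda\}$. Suppose that
$\|\beta-x^o\|\le\omega\lambda\sqrt d\le R$, and let $\beta^+$ be the next iterate. We claim that
$|\supp\beta^+\setminus S|\le\epsilon d$ and that
\begin{equation}\label{step}
\|\beta^+-x^o\|\le\varrho\,\|\beta-x^o\|+\tau\lambda\sqrt{N_\lambda}.
\end{equation}
Here $\varrho=3$ in general, and $\varrho=1-\tau\nu/2$ if $|\supp\beta\setminus S|\le\epsilon d$.

Let $\bar H$ be the average Hessian on the segment from $x^o$ to $\beta$. Put
$w=(I-\tau\bar H)(\beta-x^o)$, so that $\|w\|\le2\|\beta-x^o\|$ and
\[
z:=\beta-\tau\nabla L(\beta)=x^o+w-\tau\nabla L(x^o).
\]
The scalar proximal problem is strictly convex. Its optimality condition shows that
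$|\beta_j^+|\le|z_j|$ and $|\beta_j^+-z_j|\le\tau\lambda$. It also shows that $\beta_j^+=0$ if
$|z_j|\le\tau\lambda$, and that $\beta_j^+=z_j$ if $|z_j|\ge a_0\lambda$.

If $j\notin S$ and $\beta_j^+\ne0$, then $|w_j|>(1-\iota)\tau\lambda\ge\tau\lambda/2$. There are at
most $16\omega^2d/\tau^2=\epsilon d$ such indices, and for them
$|\beta_j^+|\le(1+2\iota)|w_j|$. If $j\in S$ and $|x_j^o|\ge A\lambda$, then either
$\beta_j^+-x_j^o=w_j$ or $|w_j|>2\lambda/\nu$. In both cases
$|\beta_j^+-x_j^o|\le(1+\tau\nu/2)|w_j|$. For the remaining $N_\lambda$ indices in $S$, the error
is at most $|w_j|+\tau\lambda$. With $I=S\cup\supp\beta\cup\supp\beta^+$, we conclude that
\[
\|\beta^+-x^o\|\le(1+\tau\nu/2)\|w_I\|+\tau\lambda\sqrt{N_\lambda}.
\]
If $|\supp\beta\setminus S|\le\epsilon d$, then \eqref{curv} gives
$\|w_I\|\le(1-\tau\nu)\|\beta-x^o\|$. This proves the claim.

Choose $\lambda_\circ$ so small that $\omega\lambda_\circ\le R$ and
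$\PP(0<|\Theta|<A\lambda_\circ)<(\nu\omega/4)^2$. For part (ii), require also that
$A\lambda_\circ\le c_1/2$. Set $\vartheta=1-\tau\nu/4$ and $R_0=\omega\lambda_\circ/7$.

\smallskip\noindent\emph{Part (i).}
Take $x^o=x$. For every $k$ we have $N_{\lambda_k}\le N_{\lambda_0}\le(\nu\omega/4)^2d$. So the
last term in \eqref{step} is at most $(\tau\nu/4)\,\omega\lambda_k\sqrt d$. Use $\varrho=3$ in the
first step and $\varrho=1-\tau\nu/2$ afterwards. By induction,
$\|\beta^k-x\|\le\omega\lambda_k\sqrt d\le\vartheta^k$ for all $k$.

\smallskip\noindent\emph{Part (ii).}
Let $x^o$ minimize $L$ over the vectors supported in $S$ and within distance $R$ of $x$. By
\eqref{curv} it is unique; where it is not, set $x^o=x$. By \eqref{norm},
$\|\nabla L(x)\|\le C\sigma_d$. Hence $\|x^o-x\|\le C\sigma_d$ and $\nabla_SL(x^o)=0$.

Given $x$, the law of $x^o$ is invariant under the orthogonal maps of $\R^S$ that fix $x$. So
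$x^o=\{1+O_P(\sigma_d)\}x+w'$, where $w'$ has norm $O_P(\sigma_d)$ and a uniform direction in
$\R^S\cap x^\perp$. Thus $\|w'\|_\infty=O_P(\sigma_d\sqrt{\ln d/d})=o_P(d^{-1/2})$. It follows that
$|x_j^o|>c_1/(2\sqrt d)$ on $S$, and so $N_\lambda=0$.

The vector $x^o$ and its residuals depend only on $x$, $\varepsilon$ and the blocks $(Z_i)_{SS}$.
The residual vector has norm at most $\|\varepsilon\|$. Given these quantities, $\nabla_jL(x^o)$
for $j\notin S$ is centered Gaussian with variance at most
$\|\varepsilon\|^2\|x^o\|^2/(2n^2)$. Hence $\|\nabla L(x^o)\|_\infty=o_P(d^{-1/2})$, and
\eqref{target} holds.

Now \eqref{step} gives linear convergence to $\beta^o=x^o$. After $O(\ln d)$ steps we have
$\|w\|<\tau\lambda/2$ and $\|\beta^k-x^o\|<c_1/(2\sqrt d)$, so the support equals $S$ from then on.
Finally, consider \eqref{prob} near $x^o$. Setting the coordinates outside $S$ to zero lowers the
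objective, because $p_\lambda'(0+)=\lambda>\|\nabla L(x^o)\|_\infty$. On $\R^S$, the penalty is
locally constant and $L$ is strongly convex. So $x^o$ is a strict local minimizer.\qed

\section{Proofs of Theorems 2, 3 and 4}

\noindent{\bf Proof of Theorem 2.}
If $\E\Theta=0$, then $m(\Gamma(q))=\kappa q+o(q)$ near zero, so $q_\star$ vanishes where
$\kappa<1$. The hypothesis $q_\star(\alpha-)>0$ thus forces $\kappa>1$ in the centered case.

The sequence in \eqref{se} increases to a limit $q_\infty>0$. Either $q_\infty=1$, or
$m(\Gamma(q_\infty))=q_\infty$. In the latter case, replacing $\alpha$ by any $\alpha'<\alpha$
makes the left side strictly smaller, so $q_\star(\alpha')\le q_\infty$. In both cases
$q_\infty\ge q_\star(\alpha-)$, and we can fix $T$ with $q_T>q$.

Set aside $\lceil\sqrt d\rceil$ measurements. Run Algorithm~\ref{alg1} on the others, with both
signs of $\phi$ in the centered case, and normalize the outputs. By Proposition~\ref{p1}, applied
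conditionally on $\theta$, one of them has overlap $q_T+o_P(1)$. For a unit candidate $u$, the
variables $y_i\,u^\top Z_iu$ from the unused measurements have conditional mean $\ov(u)$ and
bounded variance. Return the candidate for which their average is largest.\qed

\medskip\noindent{\bf Proof of Theorem 3.}
Let $\sigma=0$. If $\alpha<\alpha_\star$, then $\Gamma(m(\gamma))<\gamma$ for some $\gamma>0$. The
number $q=m(\gamma)\in(0,1)$ then satisfies $m(\Gamma(q))<q$, so $q_\star(\alpha)<1$. If
$\alpha\ge\alpha_\star$, then $\Gamma(m(\gamma))\ge\gamma$ for all $\gamma>0$. Taking
$\gamma=\Gamma(q)$ gives $m(\Gamma(q))\ge q$ for all $q\in(0,1)$, so $q_\star(\alpha)=1$. Part (i)
now follows from Theorems \ref{t1} and \ref{t2}. Indeed,
$\dist(\beta,x)^2\ge\|x\|^2-\ov(\beta)$ for all $\beta$, and
$\dist(\beta,x)^2=1+\|x\|^2-2\sqrt{\ov(\beta)}$ for unit $\beta$. Part (ii) follows from
Proposition~\ref{p2}, which holds simultaneously for all nearby starting points.

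For (iii), write $m=m(\gamma)$ and
\[
\frac{\gamma(1-m^2)}{2m}=\frac{\gamma(1-m)}2+\frac{\gamma(1-m)}{2m}.
\]
Since $\gamma(1-m)\le m<1$, this gives
$\alpha_{\rm lin}\le\alpha_\star\le(1+\alpha_{\rm lin})/2\le1$. If $\E\Theta=0$, the left side tends
to $1/2$ as $\gamma\to0$. Soft thresholding at level $t$ in unit Gaussian noise has risk at most
$1+t^2$ at every mean \citep[see][]{DJM}. Applying it to $\sqrt\gamma\,\Theta+G$ gives
\begin{equation}\label{soft}
\alpha_{\rm lin}\le\rho(1+t^2)+(1-\rho)\,\E(|G|-t)_+^2\qquad(t\ge0).
\end{equation}
The last expectation is at most $e^{-t^2/2}$. Taking $t^2=2\ln(1/\rho)$ yields
$\alpha_{\rm lin}\le2\rho\ln(e/\rho)$.\qed

\medskip\noindent{\bf Proof of Theorem 4.}
Take $\pi=N(0,1)$. Then $m(\gamma)=\gamma/(1+\gamma)$, and $m(\Gamma(q))<q$ is equivalent to
$(q-\alpha)^2<(1-\alpha)^2+\sigma^2$. Hence $q_\star=q_G$, which is continuous. The denoiser
$f_\gamma(h)=h/(1+\gamma)$ is linear, so the method of Theorem~\ref{t2} commutes with rotations of
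the signal space. The law of its overlap is therefore the same for all unit vectors $x$.
Proposition~\ref{p1} applies to a sequence of unit vectors whose rescaled entries have empirical law
tending to $\pi$. This proves (i).

If $\sigma=0$ and $\alpha>1$, then $q_G(\alpha)=1$, and the last assertion of Proposition~\ref{p2}
gives linear convergence. If $n<d$, the vectors $Z_ix$ are almost surely linearly independent. The
solutions near $x$ then form a manifold of dimension $d-n$. This proves (iii).

For (ii) we integrate the error of the algorithm and compare it with the total information, as
\citet{DM} did for sparse principal components. Let $\mathcal D_k$ be the first $k$ pairs
$(Z_i,y_i)$ of an infinite sample, and let $\mathcal E_k=\E\|X-\E(X\mid\mathcal D_k)\|_F^2$. This
sequence is nonincreasing and at most $\E\|x\|^4=1+2/d$. A Gaussian law maximizes entropy for a given
variance, so the chain rule and Jensen's inequality bound the mutual information by
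\begin{equation}\label{chain}
I(x;\mathcal D_k)\le\frac12\sum_{j<k}\ln(1+\mathcal E_j/\sigma^2).
\end{equation}
If a unit vector $u$ computed from $\mathcal D_k$ has $\E\ov(u)=p$, the estimator $p\,uu^\top$ shows
that
\begin{equation}\label{mse}
\mathcal E_k\le1+2/d-p^2 .
\end{equation}
By Theorem~\ref{t2}, therefore, $\limsup\mathcal E_{\lfloor td\rfloor}\le1-q_G(t)^2$ for every $t>0$.

Suppose that (ii) fails along a subsequence. By \eqref{mse}, monotonicity and the continuity of
$q_G$, the last bound then improves by a fixed amount on an interval to the right of $\alpha$. By
\eqref{chain} and Fatou's lemma, there is $\epsilon>0$ such that, for all large $A$ and along this
subsequence,
\[
\limsup\frac{I(x;\mathcal D_{\lfloor Ad\rfloor})}d\le i(A)-\epsilon,\qquad
i(A)=\frac12\int_0^A\ln\Big(1+\frac{1-q_G(t)^2}{\sigma^2}\Big)\,dt .
\]
Write $q=q_G(A)$. By Theorem~\ref{t2}, the data $\mathcal D_{\lfloor Ad\rfloor}$ and one additional
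sign bit give an estimator of $x$ with mean squared error at most $1-q+o(1)$. The Gaussian
rate--distortion bound then gives
\[
\liminf I(x;\mathcal D_{\lfloor Ad\rfloor})/d\ge-\tfrac12\ln(1-q).
\]
It remains to compute
\[
i(A)=\frac A2\ln\Big(1+\frac{1-q^2}{\sigma^2}\Big)-\frac12\ln(1-q)-\frac q2 .
\]
Both sides vanish at $A=0$, and they have the same derivative. This is because the partial derivative
of the right side in $q$ vanishes when $q=0$ or $2A(1-q)=1+\sigma^2-q^2$, and $q_G(A)$ always
satisfies one of these equations. For large $A$ it satisfies the second, and we obtain
\[
\epsilon\le i(A)+\frac12\ln(1-q)\le\frac{(1+q)(1+\sigma^2-q^2)}{4\sigma^2}-\frac q2 .
\]
As $A\to\infty$ we have $q\to1$, so the right side tends to zero. This contradiction proves (ii).\qed

\begin{thebibliography}{99}\small

\bibitem[Barbier et~al.(2019)]{BKMMZ} Barbier, J., Krzakala, F., Macris, N., Miolane, L. and
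Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear
models. \emph{Proc. Natl. Acad. Sci. USA} 116.

\bibitem[Bayati and Montanari(2011)]{BM} Bayati, M. and Montanari, A. (2011). The dynamics of message
passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57.

\bibitem[Benaych-Georges and Nadakuditi(2011)]{BGN} Benaych-Georges, F. and Nadakuditi, R.~R. (2011).
The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices.
\emph{Adv. Math.} 227.

\bibitem[Bereyhi et~al.(2023)]{Ber} Bereyhi, A., Loureiro, B., Krzakala, F., M\"uller, R.~R. and
Schulz-Baldes, H. (2023). Bayesian inference with nonlinear generative models: comments on secure
learning. \emph{IEEE Trans. Inform. Theory} 69.

\bibitem[Bolthausen(2014)]{Bol} Bolthausen, E. (2014). An iterative construction of solutions of the
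TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325.

\bibitem[Cai et~al.(2016)]{CLM} Cai, T.~T., Li, X. and Ma, Z. (2016). Optimal rates of convergence for
noisy sparse phase retrieval via thresholded Wirtinger flow. \emph{Ann. Statist.} 44.

\bibitem[Cand\`es et~al.(2015)]{CLS} Cand\`es, E.~J., Li, X. and Soltanolkotabi, M. (2015). Phase
retrieval via Wirtinger flow: theory and algorithms. \emph{IEEE Trans. Inform. Theory} 61.

\bibitem[Celentano et~al.(2020)]{CMW} Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation
error of general first order methods. \emph{Conference on Learning Theory}.

\bibitem[Chen et~al.(2025)]{CNL} Chen, J., Ng, M.~K. and Liu, Z. (2025). Solving quadratic systems with
full-rank matrices using sparse or generative priors. arXiv:2309.09032.

\bibitem[Cosse(2024)]{Cosse} Cosse, A. (2024). Sparse recovery from quadratic equations, part II:
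hardness and incoherence. arXiv:2412.19341.

\bibitem[Davidson and Szarek(2001)]{DS} Davidson, K.~R. and Szarek, S.~J. (2001). Local operator
theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I.

\bibitem[Deshpande and Montanari(2014)]{DM} Deshpande, Y. and Montanari, A. (2014).
Information-theoretically optimal sparse PCA. \emph{IEEE Int. Symp. Inform. Theory}.

\bibitem[Donoho et~al.(2013)]{DJM} Donoho, D.~L., Johnstone, I. and Montanari, A. (2013). Accurate
prediction of phase transitions in compressed sensing via a connection to minimax denoising.
\emph{IEEE Trans. Inform. Theory} 59.

\bibitem[Donoho et~al.(2009)]{DMM} Donoho, D.~L., Maleki, A. and Montanari, A. (2009). Message-passing
algorithms for compressed sensing. \emph{Proc. Natl. Acad. Sci. USA} 106.

\bibitem[Fan and Li(2001)]{FL} Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized
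likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96.

\bibitem[Fan et~al.(2025)]{FSYZ} Fan, J., Sun, J., Yan, A. and Zhou, S. (2025). An oracle gradient
regularized Newton method for quadratic measurements regression. arXiv:2202.09651.

\bibitem[Fan et~al.(2026)]{FYZW} Fan, J., Yang, J., Zhang, X. and Wang, L. (2026). Support recovery and
$\ell_2$-error bound for sparse regression with quadratic measurements via weakly-convex-concave
regularization. arXiv:2602.17466.

\bibitem[Fyodorov(2019)]{Fyo} Fyodorov, Y.~V. (2019). A spin glass model for reconstructing nonlinearly
encrypted signals corrupted by noise. \emph{J. Stat. Phys.} 175.

\bibitem[Guo et~al.(2011)]{GWSV} Guo, D., Wu, Y., Shamai, S. and Verd\'u, S. (2011). Estimation in
Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory} 57.

\bibitem[Hsu et~al.(2012)]{HKZ} Hsu, D., Kakade, S.~M. and Zhang, T. (2012). A tail inequality for
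quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17.

\bibitem[Huang and Dokmani\'c(2021)]{HD} Huang, S. and Dokmani\'c, I. (2021). Reconstructing point sets
from distance distributions. \emph{IEEE Trans. Signal Process.} 69.

\bibitem[Huang et~al.(2020)]{HGD} Huang, S., Gupta, S. and Dokmani\'c, I. (2020). Solving complex
quadratic systems with full-rank random matrices. \emph{IEEE Trans. Signal Process.} 68.

\bibitem[Kamali and Urbani(2023)]{KU} Kamali, P.~J. and Urbani, P. (2023). Stochastic gradient descent
outperforms gradient descent in recovering a high-dimensional signal in a glassy energy landscape.
Preprint.

\bibitem[Montanari and Venkataramanan(2021)]{MV} Montanari, A. and Venkataramanan, R. (2021).
Estimation of low-rank matrices via approximate message passing. \emph{Ann. Statist.} 49.

\bibitem[Montanari and Wu(2024)]{MW} Montanari, A. and Wu, Y. (2024). Statistically optimal first order
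algorithms: a proof via orthogonalization. \emph{Inf. Inference} 13.

\bibitem[Simchowitz et~al.(2018)]{SER} Simchowitz, M., El~Alaoui, A. and Recht, B. (2018). Tight query
complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{ACM Symp. Theory of
Computing}.

\bibitem[Song et~al.(2021)]{SZB} Song, M.~J., Zadik, I. and Bruna, J. (2021). On the cryptographic
hardness of learning single periodic neurons. \emph{Adv. Neural Inf. Process. Syst.} 34.

\bibitem[Wang and Xu(2019)]{WX} Wang, Y. and Xu, Z. (2019). Generalized phase retrieval: measurement
number, matrix recovery and beyond. \emph{Appl. Comput. Harmon. Anal.} 47.

\bibitem[Wang et~al.(2014)]{WLZ} Wang, Z., Liu, H. and Zhang, T. (2014). Optimal computational and
statistical rates of convergence for sparse nonconvex learning problems. \emph{Ann. Statist.} 42.

\bibitem[Wu and Verd\'u(2011)]{WV} Wu, Y. and Verd\'u, S. (2011). MMSE dimension. \emph{IEEE Trans.
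Inform. Theory} 57.

\bibitem[Zhang(2010)]{Zhang} Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax
concave penalty. \emph{Ann. Statist.} 38.

\end{thebibliography}
\end{document}
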